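\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\J}{\mathcal J}
\newcommand{\B}{\mathbb B}
\newcommand{\W}{\mathbb W}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\supp}{supp}

\title{A Fixed-Mass Argument \\ for Optimistic Likelihood Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

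\begin{abstract}
The optimistic likelihood of an observation is the largest probability it receives from any measure near a nominal one. Nguyen, Shafieezadeh-Abadeh, Yue, Kuhn and Wiesemann showed that, over a Wasserstein ball, this number is the value of a linear program with one variable per nominal atom. We prove their theorem in two short paragraphs by fixing the mass at the observation and finding the cheapest way to collect it. The proof also produces an optimal measure, and it uses no weak compactness, optimal couplings, duality or limiting argument. The same viewpoint gives elementary proofs of their Kullback-Leibler reformulation and of their three guarantees for posterior inference, the latter in stronger form.
\end{abstract}

\section{Introduction}

Bayesian inference requires the likelihood $p(x|\theta)$ of an observation $x$, but many models only allow one to draw samples from $p(\cdot|\theta)$. The empirical distribution of the samples is a poor substitute because it vanishes at every point not yet seen. For a countable sample space $\X\subseteq\R^m$, Nguyen et al.~\cite{N19} therefore proposed the \emph{optimistic likelihood}
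\begin{equation}\label{eq:ol}
\sup_{\nu\in\B(\wh\nu)}\ \nu(x),
\end{equation}
where the ambiguity set $\B(\wh\nu)$ is a neighborhood of a nominal distribution $\wh\nu$ with $N$ atoms. We regard as the main theorem of that paper the reduction of~\eqref{eq:ol} over a Wasserstein ball to a linear program in $N$ variables~\cite[Theorem~4.3]{N19}.

We know of three routes to results of this kind. The original proof obtains an optimizer from weak compactness and upper semicontinuity, and it selects an optimal coupling. It then modifies the coupling, in two separate cases, to locate the support of the optimizer, and it finally reduces a linear program with $N(N+2)$ variables. The compactness route is developed in general in~\cite{YKW}. A second route derives worst-case probabilities from strong duality~\cite{BM,GK}, for which a short proof appears in~\cite{ZYG}. Chen et al.~\cite{CKW} use the resulting worst-case distribution to reformulate chance constraints, and they interpret their criterion as the least cost of moving a given amount of mass. The third route is the shortest and the closest to ours. For the probability of a half-line, Caserta et al.~\cite[Section~EC.3]{CGV} read the knapsack constraints directly off any coupling whose cost is within the budget. Since the Wasserstein distance is an infimum, this argument reaches the whole ball only through an existence theorem for optimal couplings~\cite[Theorem~4.1]{V} or through a limit of nearly optimal ones.

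Our proof shares the bookkeeping of~\cite{N19,CGV}, but it never selects a coupling. It turns the interpretation of~\cite{CKW} into the argument itself: to a measure $\nu$ we assign the cheapest way of collecting the mass $\nu(x)$ from the nominal atoms. This depends on $\nu$ through one number only, and it bounds the cost of all couplings at once. Compared with the third route, the saving is its one analytic step. Compared with the first two, all of the infinite-dimensional theory disappears.

We make the following contributions.
\begin{enumerate}
\item We prove the Wasserstein theorem and the existence of a sparse optimizer by a single argument, valid for every ground metric, every observation and every radius $\eps\ge0$. The only outside fact it uses is that a linear function attains its extrema on a nonempty polytope.
\item We observe that fixing the mass at $x$ also settles the Kullback-Leibler (KL) case~\cite[Theorem~2.3]{N19}, by a standard reduction to two-point distributions.
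\item We derive the statistical guarantees~\cite[Theorems~5.3, 5.5 and~5.6]{N19} from averages of scalar random variables, without Sanov's theorem or the concentration theorem of Fournier and Guillin~\cite{FG}. The KL bound then holds for every sample size, the Wasserstein radius is explicit and dimension-free, and consistency needs no tail condition.
\end{enumerate}
The moment formula~\cite[Theorem~3.1]{N19} is quoted there from earlier literature, and we do not revisit it.

Sections~\ref{s:KL} and~\ref{s:W} treat the two ambiguity sets, and Section~\ref{s:elbo} treats posterior inference. The proofs are collected in Appendix~\ref{a:proofs}. The proof of the main theorem opens Appendix~\ref{a:W} and depends on no other result in this paper. Appendix~\ref{a:more} extends it to several observations.

\medskip\noindent\textbf{Notation.} We write $\M(\X)$ for the probability mass functions on $\X$, $\delta_z$ for the unit mass at $z$, and $[N]=\{1,\dots,N\}$. The nominal distribution is $\wh\nu=\sum_{j\in[N]}\wh\nu_j\delta_{\wh x_j}$, with distinct atoms $\wh x_j\in\X$ and positive weights. We set $0\log(0/b)=0$ for $b\ge0$ and $a\log(a/0)=\infty$ for $a>0$.

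\section{Optimistic Likelihood over a Kullback-Leibler Ball}\label{s:KL}

We begin with the KL divergence, for which the cheapest measure with a prescribed mass at $x$ can be written down at once.

\begin{definition}[KL divergence]
For $\nu\in\M(\X)$ and $s,t\in[0,1]$, let
\[
\KL(\wh\nu\,\|\,\nu)=\sum_{j\in[N]}\wh\nu_j\log\frac{\wh\nu_j}{\nu(\wh x_j)},
\qquad
\kl(s,t)=s\log\frac st+(1-s)\log\frac{1-s}{1-t}.
\]
\end{definition}

The associated ambiguity set is $\B_{\KL}(\wh\nu,\eps)=\{\nu\in\M(\X):\KL(\wh\nu\,\|\,\nu)\le\eps\}$.

\begin{proposition}[Optimal measure; KL ball]\label{p:KL}
Let $\eps\ge0$ and $x\in\X$. Then
\begin{equation}\label{eq:KL}
\sup_{\nu\in\B_{\KL}(\wh\nu,\eps)}\nu(x)=\max\{t\in[0,1]:\kl(\wh\nu(x),t)\le\eps\},
\end{equation}
and the supremum is attained by a measure with support in $\supp(\wh\nu)\cup\{x\}$.
\end{proposition}

This contains~\cite[Proposition~2.2]{N19}. The underlying idea is not new. Reductions to two-point distributions are familiar from divergence-based chance constraints~\cite{JG}, and the right-hand side of~\eqref{eq:KL} is the KL-UCB index of the bandit literature~\cite{GC}.

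\begin{theorem}[Convex reformulation; KL ball {\cite[Theorem~2.3]{N19}}]\label{t:KL}
Let $\eps\ge0$ and $x\in\X$. If $x\notin\supp(\wh\nu)$, the value~\eqref{eq:KL} is $1-e^{-\eps}$. If $x=\wh x_k$, it is
\[
\max\Big\{y_k:\ y\in\R^N_{++},\ \sum_{j\in[N]}\wh\nu_j\log(\wh\nu_j/y_j)\le\eps,\ \sum_{j\in[N]}y_j=1\Big\}.
\]
\end{theorem}

\section{Optimistic Likelihood over a Wasserstein Ball}\label{s:W}

We turn to the main theorem. Let $d$ be any metric on $\X$.

\begin{definition}[Wasserstein distance]
For $\nu_1,\nu_2\in\M(\X)$, let $\Lambda(\nu_1,\nu_2)$ be the set of their couplings, that is, of distributions on $\X\times\X$ with marginals $\nu_1$ and $\nu_2$, and let
\[
\W(\nu_1,\nu_2)=\inf_{\lambda\in\Lambda(\nu_1,\nu_2)}\ \sum_{z,z'\in\X}d(z,z')\,\lambda(z,z').
\]
\end{definition}

The associated ambiguity set is $\B_\W(\wh\nu,\eps)=\{\nu\in\M(\X):\W(\nu,\wh\nu)\le\eps\}$.

\begin{proposition}[Optimal measure; Wasserstein ball {\cite[Proposition~4.2]{N19}}]\label{p:W}
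Let $\eps\ge0$ and $x\in\X$. The supremum of $\nu(x)$ over $\B_\W(\wh\nu,\eps)$ is attained by a measure with support in $\supp(\wh\nu)\cup\{x\}$.
\end{proposition}

In~\cite{N19} this proposition carries most of the work and serves as the input to the next theorem. Here it is a by-product of the theorem's proof.

\begin{theorem}[Linear reformulation; Wasserstein ball {\cite[Theorem~4.3]{N19}}]\label{t:W}
Let $\eps\ge0$ and $x\in\X$, and put $d_j=d(x,\wh x_j)$. Then
\begin{equation}\label{eq:LP}
\sup_{\nu\in\B_\W(\wh\nu,\eps)}\nu(x)
=\max\Big\{\sum_{j\in[N]}T_j:\ \sum_{j\in[N]}d_jT_j\le\eps,\ \ 0\le T_j\le\wh\nu_j\ \ \forall j\in[N]\Big\}.
\end{equation}
\end{theorem}

The variable $T_j$ is the mass moved from $\wh x_j$ to $x$. Every coupling of $\nu$ and $\wh\nu$ collects the mass $\nu(x)$ from the atoms in some way, so the cheapest way costs at most $\W(\nu,\wh\nu)$. Conversely, moving the masses $T_j$ and nothing else yields a member of the ball. Appendix~\ref{a:W} puts these two sentences into formulas.

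The program~\eqref{eq:LP} is a fractional knapsack problem, so Dantzig's rule~\cite{D} solves it. We include the classical verification for completeness.

\begin{proposition}[Greedy solution {\cite[Proposition~4.4]{N19}}]\label{p:greedy}
Moving the atoms to $x$ in order of increasing distance, as far as the budget permits, solves the linear program~\eqref{eq:LP} in time $O(N\log N)$.
\end{proposition}

\begin{remark}[On compactness]
Avoiding compactness also removes an implicit condition on $\X$. For $\X=\mathbb Q\cap[0,1]$ with the usual metric, every ball of radius $1$ equals $\M(\X)$. This set is not weakly compact, as is seen from Dirac measures whose atoms approach an irrational number. Our proof applies to such spaces without change.
\end{remark}

\section{Application to Posterior Inference}\label{s:elbo}

Following~\cite[Section~5]{N19}, we now insert the optimistic likelihood into the evidence lower bound problem of variational inference. The observation $x\in\X$ is fixed.

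\begin{assumption}[Sampling model]\label{as:iid}
The parameter space is $\{\theta_1,\dots,\theta_C\}$. For each $i\in[C]$, the nominal distribution is the empirical distribution of $N_i$ independent draws from $p(\cdot|\theta_i)$.
\end{assumption}

Let $p_i=p(x|\theta_i)$, and let $\wh u_i$ be the value of~\eqref{eq:ol} over a ball of radius $\eps_i$ around the $i$th empirical distribution. Given a prior $\pi$ and a nonempty subset $\mathcal Q$ of the probability simplex in $\R^C$, define
\[
\J(u)=\inf_{q\in\mathcal Q}\sum_{i\in[C]}q_i\log\frac{q_i}{\pi_iu_i},\qquad
\J^{\rm true}=\J(p_1,\dots,p_C),\qquad \wh\J=\J(\wh u_1,\dots,\wh u_C).
\]
As $\J$ is non-increasing in each coordinate, we have
\begin{equation}\label{eq:union}
\PP(\J^{\rm true}<\wh\J)\le\sum_{i\in[C]}\PP(\wh u_i<p_i).
\end{equation}
The arguments in~\cite{N19} require each ball to contain the true distribution. By~\eqref{eq:union}, it is enough that the ball contain some measure with the true mass at $x$.

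\begin{theorem}[Finite sample bound; KL ball]\label{t:KLstat}
Under Assumption~\ref{as:iid}, KL balls with radii $\eps_i>0$ satisfy
\[
\PP(\J^{\rm true}<\wh\J)\le\sum_{i\in[C]}e^{-N_i\eps_i}.
\]
In particular, $\limsup_{n\to\infty}n^{-1}\log\PP(\J^{\rm true}<\wh\J)\le-\min_i\eps_i$, where $n=\min_iN_i$.
\end{theorem}

The second assertion is~\cite[Theorem~5.3]{N19}. For Wasserstein balls we use the tail condition of~\cite{N19}, and we make its link with the ground metric explicit.

\begin{assumption}[Light tails]\label{as:tail}
The metric $d$ is induced by a norm $\|\cdot\|$ on $\R^m$. For each $i\in[C]$ there is $a_i>1$ with $A_i=\sum_{z\in\X}\exp(\|z\|^{a_i})\,p(z|\theta_i)<\infty$.
\end{assumption}

\begin{theorem}[Finite sample bound; Wasserstein ball]\label{t:Wstat}
Let Assumptions~\ref{as:iid} and~\ref{as:tail} hold, let $\beta\in(0,1)$, and put
\[
k_i=\frac1{4(4eA_i)^{a_i}},\qquad \rho_i=\frac{\log(2C/\beta)}{k_iN_i}.
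\]
Suppose that the Wasserstein radii satisfy $\eps_i\ge\rho_i^{1/2}$ when $\rho_i\le1$, and $\eps_i\ge\rho_i^{1/a_i}$ when $\rho_i>1$. Then $\PP(\J^{\rm true}<\wh\J)\le\beta$.
\end{theorem}

Since $\rho^{1/\max\{m,2\}}\ge\rho^{1/2}$ for $\rho\le1$, this yields~\cite[Theorem~5.5]{N19} with $k_{i1}=2$ and $k_{i2}=k_i$, including the case $m=2$ excluded there. (We read the sample size threshold in that statement as $\log(k_{i1}C\beta^{-1})/k_{i2}$, correcting a misplaced parenthesis.) Radii of order $N_i^{-1/2}$ are known to suffice in other Wasserstein models, see~\cite{G}. In the present model one explicit feasible point of~\eqref{eq:LP} delivers this rate.

\begin{theorem}[Consistency; Wasserstein ball]\label{t:cons}
Let Assumption~\ref{as:iid} hold, and suppose that $\mathcal Q$ is closed or that all $p_i$ are positive. If each Wasserstein radius $\eps_i$ tends to $0$ as $N_i\to\infty$, then $\wh\J\to\J^{\rm true}$ almost surely as $N_1,\dots,N_C\to\infty$.
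\end{theorem}

\begin{remark}[On the hypotheses]
The proof of~\cite[Theorem~5.6]{N19} uses both the compactness of $\mathcal Q$ and the positivity of the $p_i$. It also needs vanishing radii. Its statement asks only for summable confidence parameters $\beta_{N_i}$, which is not sufficient. Indeed, take $\X=\{0,1\}$, a positive prior, all $p_i=1/2$ and $\beta_{N_i}=\exp(-N_i^2)$. The radii then diverge, and eventually $\wh\J=\J^{\rm true}-\log2$. Theorem~\ref{t:cons} contains the corrected statement.
\end{remark}

\appendix

\section{Proofs}\label{a:proofs}

\subsection{Proofs of Section~\ref{s:KL}}

We use the log-sum inequality~\cite[Theorem~2.7.1]{CT}: finitely many numbers $a_j,b_j\ge0$ with sums $a$ and $b$ satisfy $\sum_ja_j\log(a_j/b_j)\ge a\log(a/b)$.

\begin{proof}[Proof of Proposition~\ref{p:KL}]
Put $s=\wh\nu(x)$. If $s=1$, both sides of~\eqref{eq:KL} equal $1$ and $\wh\nu$ is optimal, so let $s<1$. A measure $\nu$ with $\nu(x)=t$ places mass at most $1-t$ on the atoms other than $x$. The log-sum inequality over these atoms gives $\KL(\wh\nu\,\|\,\nu)\ge\kl(s,t)$, and equality holds for
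\[
\nu_t=t\,\delta_x+\frac{1-t}{1-s}\sum_{j:\,\wh x_j\ne x}\wh\nu_j\delta_{\wh x_j}.
\]
Hence the values of $\nu(x)$ on the ball form the set $\{t\in[0,1]:\kl(s,t)\le\eps\}$. This set is closed and contains $s$, so it has a largest element $t^\star$, and $\nu_{t^\star}$ is optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:KL}]
For $x\notin\supp(\wh\nu)$, insert $\kl(0,t)=-\log(1-t)$ into~\eqref{eq:KL}. For $x=\wh x_k$, the feasible vectors $y$ are exactly the members of the ball with support in $\supp(\wh\nu)$, and one of them is optimal by Proposition~\ref{p:KL}.
\end{proof}

\subsection{Proofs of Section~\ref{s:W}}\label{a:W}

\begin{proof}[Proof of Theorem~\ref{t:W} and Proposition~\ref{p:W}]
Given $\nu\in\B_\W(\wh\nu,\eps)$, let $T$ minimize $\sum_jd_jT_j$ over the polytope
\[
P=\Big\{T\in\R^N:\ 0\le T_j\le\wh\nu_j\ \ \forall j,\ \ \sum_jT_j=\nu(x)\Big\},
\]
which contains $(\nu(x)\wh\nu_j)_j$. For every $\lambda\in\Lambda(\nu,\wh\nu)$, the marginal conditions put the vector $(\lambda(x,\wh x_j))_j$ in $P$, so
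\[
\sum_jd_jT_j\ \le\ \sum_jd_j\,\lambda(x,\wh x_j)\ \le\ \sum_{z,z'}d(z,z')\,\lambda(z,z').
\]
The left-hand side does not depend on $\lambda$, and thus it is at most $\W(\nu,\wh\nu)\le\eps$. Hence $T$ is feasible in the linear program, with value $\nu(x)$. This proves ``$\le$'' in~\eqref{eq:LP}.

Conversely, let $T$ solve the linear program, whose feasible set is a polytope containing $0$. The distribution $\sum_j\big[T_j\delta_{(x,\wh x_j)}+(\wh\nu_j-T_j)\delta_{(\wh x_j,\wh x_j)}\big]$ couples
\[
\nu^\star=\sum_j\big[T_j\delta_x+(\wh\nu_j-T_j)\delta_{\wh x_j}\big]
\]
with $\wh\nu$ at cost $\sum_jd_jT_j\le\eps$, and $\nu^\star(x)\ge\sum_jT_j$. This proves ``$\ge$'' and shows that $\nu^\star$, whose support lies in $\supp(\wh\nu)\cup\{x\}$, is optimal.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:greedy}]
Sort the atoms so that $d_1\le\dots\le d_N$. This takes time $O(N\log N)$, and the rest takes linear time. If $\sum_jd_j\wh\nu_j\le\eps$, all mass is moved, which is optimal. Otherwise let $k$ be the first index with $\sum_{j\le k}d_j\wh\nu_j>\eps$, so that $d_k>0$. The greedy solution has $T_j^\star=\wh\nu_j$ for $j<k$, $T^\star_j=0$ for $j>k$, and $\sum_jd_jT_j^\star=\eps$. Any feasible $T$ satisfies $(d_k-d_j)(T_j-T_j^\star)\le0$ for all $j$, and therefore
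\[
d_k\sum_j(T_j-T_j^\star)\le\sum_jd_j(T_j-T_j^\star)\le0.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{s:elbo}}

When a single class is considered, we drop the index $i$. We write $n$ for the sample size, $\wh\nu$ for the empirical distribution and $\wh p=\wh\nu(x)$. Since each ball contains its center, $\wh u\ge\wh p$. In particular, $\PP(\wh u<p)=0$ if $p\in\{0,1\}$, so in the two finite sample proofs we may assume $0<p<1$.

\begin{proof}[Proof of Theorem~\ref{t:KLstat}]
If $\wh u<p$, then $\wh p<p$, and $\kl(\wh p,p)>\eps$ by~\eqref{eq:KL}. Let $s$ be the largest multiple of $1/n$ in $[0,p)$ with $\kl(s,p)>\eps$. If there is none, the event $\wh u<p$ is empty. The Chernoff bound~\cite[Theorem~1]{H} states that the mean $\wh p$ of $n$ independent Bernoulli$(p)$ variables satisfies $\PP(\wh p\le s)\le e^{-n\kl(s,p)}$ for $0\le s<p$. Thus $\PP(\wh u<p)\le\PP(\wh p\le s)\le e^{-n\eps}$, and~\eqref{eq:union} gives the claim.
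\end{proof}

For Theorem~\ref{t:Wstat} we need a standard scalar tail estimate, which we prove to obtain explicit constants. A bar denotes the average of $n$ independent copies.

\begin{lemma}[Scalar tail bound]\label{l:tail}
Let $\E Z=0$ and $\E\exp(|Z/2|^a)\le A$ with $a>1$. Put $B=4eA$ and $k=1/(4B^a)$. Then $\PP(\bar Z>\eps)$ is at most $\exp(-kn\eps^2)$ for $0<\eps\le1$, and at most $\exp(-kn\eps^a)$ for $\eps>1$.
\end{lemma}

\begin{proof}
Let $U=Z/2$. Since $|U|\le1+|U|^a$, we have $\E e^{|U|}\le B/4$. For $\gamma\in[0,1]$, the exponential series and $\E U=0$ give $\E e^{\gamma U}\le1+\gamma^2B/4\le e^{\gamma^2B/4}$. If $\eps\le B$, Markov's inequality with $\gamma=\eps/B$ yields
\[
\PP(\bar Z>\eps)\le\exp\big(-n\eps^2/(4B)\big).
\]
This suffices because $k\le1/(4B)$, and because $(\eps/B)^a\le\eps/B\le\eps^2/B$ for $1<\eps\le B$.

Now let $\eps>B$, so that $(\eps/2)^a\ge2eA\ge2\log A$. By convexity, $\bar Z>\eps$ implies $\sum_{j\in[n]}|U_j|^a>n(\eps/2)^a$. Markov's inequality bounds the probability of this event by
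\[
A^n\exp\big(-n(\eps/2)^a\big)\le\exp\big(-n\eps^a/2^{a+1}\big)\le\exp(-kn\eps^a).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:Wstat}]
As $\wh u$ is non-decreasing in the radius, we may take $\eps$ equal to its stated lower bound. For $\xi\sim p(\cdot|\theta)$, let $D=\|\xi-x\|$, let $I$ be the indicator of $\xi\ne x$, and let $r=\E I=1-p$. Define the centered variables
\[
Z=D-\E D,\qquad Y=\E[Z\,|\,I]=(I/r-1)\,\E D .
\]
Suppose that $\wh u<p$. Then $\bar I=1-\wh p>r$, so $s=1-r/\bar I$ lies in $(0,1)$. In~\eqref{eq:LP}, take $T_j=\wh\nu_j$ if $\wh x_j=x$, and $T_j=s\wh\nu_j$ otherwise. This vector has value $1-\bar I+s\bar I=p>\wh u$, so its cost $s\bar D$ must exceed the budget. Since $(1-s)\bar Y=s\,\E D$, we obtain
\[
\eps<s\bar D=s\bar Z+(1-s)\bar Y .
\]
Therefore $\PP(\wh u<p)\le\PP(\bar Z>\eps)+\PP(\bar Y>\eps)$.

The triangle inequality gives $|Z|\le\|\xi\|+\E\|\xi\|$. The function $g(t)=\exp(|t|^a)$ is convex and increasing in $|t|$, so Jensen's inequality yields
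\[
\E g(Y/2)\le\E g(Z/2)\le\tfrac12\E g(\|\xi\|)+\tfrac12g(\E\|\xi\|)\le A .
\]
Lemma~\ref{l:tail} thus applies to both $Z$ and $Y$, and $\PP(\wh u<p)\le2e^{-kn\rho}=\beta/C$. The claim follows from~\eqref{eq:union}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:cons}]
For any $h>0$, the atoms with $d_j>h$ contribute at most $\eps/h$ to the objective in~\eqref{eq:LP}. Hence
\[
\wh\nu(x)\le\wh u\le\wh\nu\big(\{z:d(x,z)\le h\}\big)+\eps/h .
\]
By the strong law of large numbers, almost surely $\liminf\wh u\ge p$ and $\limsup\wh u\le\sum_{z:\,d(x,z)\le h}p(z|\theta)$ for all rational $h>0$. Letting $h\downarrow0$ shows that $\wh u\to p$ almost surely.

It remains to check that $\J$, with values in $(-\infty,\infty]$, is continuous at $(p_1,\dots,p_C)$. If all $p_i$ are positive, this follows from the bound $\J(u)\le\J(v)+\max_i|\log u_i-\log v_i|$ for positive $u$ and $v$. If $\mathcal Q$ is closed, then $\J$ is lower semicontinuous on $[0,1]^C$, being the minimum of a jointly lower semicontinuous function over a compact set. It is also upper semicontinuous, being an infimum of functions that are continuous in $u$ with values in $(-\infty,\infty]$.
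\end{proof}

\section{Additional Material}\label{a:more}

\subsection{Several Observations}

The proof of Theorem~\ref{t:W} does not rely on the greedy solution, so it carries over to batches of observations.

\begin{theorem}[Log-likelihood of a batch; Wasserstein ball]
Let $x_1,\dots,x_L\in\X$ be distinct points, observed $n_1,\dots,n_L\ge1$ times, and let $\eps>0$. With $\log0=-\infty$, the supremum of $\sum_\ell n_\ell\log\nu(x_\ell)$ over $\B_\W(\wh\nu,\eps)$ is attained and equals
\[
\max\Big\{\sum_\ell n_\ell\log\sum_jT_{j\ell}:\ T\in\R_+^{N\times L},\ \sum_{j,\ell}d(x_\ell,\wh x_j)T_{j\ell}\le\eps,\ \sum_\ell T_{j\ell}\le\wh\nu_j\ \ \forall j\Big\}.
\]
\end{theorem}

This is~\cite[Theorem~B.5]{N19}, with repeated observations merged into multiplicities.

\begin{proof}
Given $\nu$ in the ball, let $T$ minimize the cost $\sum_{j,\ell}d(x_\ell,\wh x_j)T_{j\ell}$ over the polytope defined by $T\ge0$, $\sum_\ell T_{j\ell}\le\wh\nu_j$ and $\sum_jT_{j\ell}=\nu(x_\ell)$. This polytope contains $(\lambda(x_\ell,\wh x_j))_{j,\ell}$ for every $\lambda\in\Lambda(\nu,\wh\nu)$. So $T$ costs at most $\W(\nu,\wh\nu)\le\eps$, and it has the same objective value as $\nu$.

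Conversely, the finite program has a solution $T$ because its objective is upper semicontinuous on a nonempty polytope. Moving the mass $T_{j\ell}$ from $\wh x_j$ to $x_\ell$ for all $j$ and $\ell$ gives a measure $\nu^\star$ in the ball with $\nu^\star(x_\ell)\ge\sum_jT_{j\ell}$ for every $\ell$.
\end{proof}

\end{document}
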